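# Selective randomization inference for biomarker cutoffs without self-contained selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test for a data-driven subgroup needs no adjustment if the subgroup is chosen without looking at its own members. Gao (2025) calls such selections self-contained. We ask what it costs to look. We choose the biomarker cutoff that maximizes the estimated total benefit in the full sample, and we condition on this choice. The cost is bounded by universal constants, whatever the outcomes, the sample size and the candidate cutoffs. Under Bernoulli assignment with equal allocation, selection shifts the null mean of the test statistic by at most $\sqrt3$ standard errors, which is sharp. The exact selective p-value at $z\ge0$ standard errors is at most $6.17e^{-z^2/2}$. Both bounds follow from an Azuma–Hoeffding inequality for martingales conditioned to survive. With a small tolerance in the objective, the cost vanishes asymptotically and the test matches the power of an oracle. The cutoff converges at rate $n^{-1/3}$ when the effect crosses zero linearly. At a jump it misclassifies a bounded number of units, which no self-contained cutoff can guarantee.

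## 1 Introduction

Clinical trials often use a cutoff on a continuous biomarker to define the patients who benefit. If the trial itself suggests the cutoff, the test of the subgroup effect must account for that choice. A strong requirement is that the type I error be controlled conditionally on the selected subgroup.

Gao (2025) meets this requirement by restricting the selection. Units are unblinded in increasing order of the biomarker, and those still concealed when the process stops form the subgroup. The ordinary randomization test is then valid. However, every unit consulted is lost to the subgroup, and an early stop cannot be undone.

The alternative is to select from all the data and condition on the result (Freidling et al., 2024). Gao sets this route aside for continuous biomarkers because of concerns about power and computation. The concern is natural: with many cutoffs, each selection event is rare, and conditioning on a rare event can exhaust the evidence. We show that this does not happen for the cutoff with the largest estimated total benefit.

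### 1.1 Motivating example: a trial with binary outcomes

Suppose 400 patients are assigned by fair coin flips. Score $+1$ for a treated success or a control failure, and $-1$ otherwise. Select the smallest upper biomarker range with the largest total score. Suppose it has $m$ patients, of whom $N$ score $+1$.

Read upward from the cutoff, the running total stays positive, since otherwise a higher cutoff would be at least as good. The selection imposes no other constraint on these $m$ patients. Under the null hypothesis, their scores therefore form a uniformly random positive walk. By the ballot theorem, $\binom{m-1}{j-1}-\binom{m-1}{j}$ such walks have $j>m/2$ upward steps. Summing over $j\ge N$ gives the exact selective p-value

$$
P=\binom{m-1}{N-1}\Big/\binom{m-1}{\lfloor m/2\rfloor}. \tag{1}
$$

The total sample size does not appear. If $(2N-m)/\sqrt m\to z$ as $m\to\infty$, then $P\to e^{-z^2/2}$.

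**Table 1.** P-values for $m=100$ and $N=63$.

| Method | Error control | P-value |
|---|---|---|
| Unadjusted test | none | 0.006 |
| Bonferroni over 400 cutoffs | marginal | 1 |
| Proposal | conditional | 0.043 |

This calculation relies on equal step sizes. In a general randomization test the step sizes are set by the outcomes, which are arbitrary, and the selection event can have probability $2^{-m}$. Our main result shows that the bound $e^{-z^2/2}$ nevertheless holds up to a constant factor.

### 1.2 Proposal overview

1. **Selection.** Choose the cutoff that maximizes the estimated total effect above it, plus a tolerance $b\ge0$ for each included unit.
2. **Inference.** Re-randomize the selected units upward from the cutoff, and restart whenever the new assignments would move the cutoff.

The selection is deterministic. The test is conditionally valid in finite samples and uses every selected unit. When no single outcome dominates, its one-sided 5% critical value is asymptotically at most $2.45$ standard errors. If also $b\sqrt m\to\infty$, with outcomes of constant order, the critical value tends to the unadjusted $1.645$.

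**Organization.** Section 2 sets up the problem and reviews related work. Section 3 gives the method, Section 4 its guarantees, and Section 5 its limitations. Extensions and proofs are in the Appendix.

**Notations.** We write $x^+=\max(x,0)$ and $\mathbb E[V;A]=\mathbb E[V\mathbf 1_A]$. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. The constant $C$ may change from line to line and depends only on the overlap constant $\underline e$ below.

## 2 Problem formulation

### 2.1 Potential outcome model

There are $n$ units with biomarkers $S_1\le\dots\le S_n$ and potential outcomes $Y_i(0),Y_i(1)$, all collected in $W$. Given $W$, the assignments $Z_i\sim\mathrm{Ber}(e_i)$ are independent, with known $e_i\in[\underline e,1-\underline e]$ and $\underline e>0$. We observe $Y_i=Y_i(Z_i)$. Outcomes may first be centered by a prespecified function of the covariates.

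The cutoff $k\in\{0,\dots,n\}$ selects the units $i>k$. Its null hypothesis is

$$H_k:\ Y_i(1)=Y_i(0)\quad\text{for all } i>k.$$

The set $\mathcal K$ of candidate cutoffs may depend on the biomarkers. It contains $n$, which selects nobody.

### 2.2 Randomization inference

The total effect above $k$ has the unbiased estimator

$$T_k=\sum_{i>k}X_i,\qquad X_i=\frac{Z_iY_i}{e_i}-\frac{(1-Z_i)Y_i}{1-e_i}.$$

Let $X_i^*$ and $T_k^*$ be the same quantities under a fresh assignment $Z^*$, with the $Y_i$ held fixed. Write $\mathbb P^*$ for probability over $Z^*$. Each $X_i^*$ has mean zero, variance $v_i$ and absolute value at most $a_i$, where

$$v_i=\frac{Y_i^2}{e_i(1-e_i)},\qquad a_i=\frac{|Y_i|}{\min(e_i,1-e_i)}.$$

Put $\sigma_k^2=\sum_{i>k}v_i$ and $\bar\sigma_k^2=\sum_{i>k}a_i^2$. We have $v_i\le a_i^2\le v_i/\underline e$, and $\bar\sigma_k=\sigma_k$ under equal allocation. The unadjusted p-value is $P^{\rm u}_k=\mathbb P^*(T_k^*\ge T_k)$.

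A selection is *self-contained* if, for every $W$, changing the assignments of selected units never changes the selection (Gao, 2025, Definition 1). The unadjusted p-value is then conditionally valid.

### 2.3 Literature

#### 2.3.1 Biomarker-based subgroup analysis

Besides Gao (2025), the closest method is chiseling (Cheng et al., 2025), which shrinks a region using only the data already removed from it. Stallard (2023) treats several cutoff rules with normal approximations and marginal error control. Our selection rule is empirical welfare maximization (Kitagawa and Tetenov, 2018). The cube-root behavior of such maximizers is classical (Kim and Pollard, 1990).

#### 2.3.2 Selective inference

The validity of our test is an instance of the conditioning principle of Zhang and Zhao (2023) and Freidling et al. (2024). Our contribution is to bound the cost of the conditioning. In Gaussian models, Andrews et al. (2024) give inference for an empirical maximizer by conditioning also on the data orthogonal to its estimate. Carrington and Fearnhead (2023) show for changepoints that dropping such extra conditioning improves power.

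#### 2.3.3 Conditioned random walks

The limit $e^{-z^2/2}$ is the tail of the Brownian meander. See Bolthausen (1976), and Denisov et al. (2018) for independent steps under a Lindeberg condition. Ferger (2018) builds tests from a related law for the maximum of a Brownian bridge standardized at its location. Shin et al. (2020) determine the sign of conditional biases caused by stopping. To our knowledge, the finite-sample bounds of Theorem 1 are new. Their proof uses the cubic test functions developed for unconditional tail bounds by Eaton (1974) and Pinelis (2006).

## 3 Method

### 3.1 Subgroup selection

Fix $b\ge0$, and let $\hat k$ be the largest maximizer of $T_k+b(n-k)$ over $k\in\mathcal K$. For $k\in\mathcal K$, we have $\hat k=k$ exactly when both of the following hold:

$$\sum_{l<i\le k}(X_i+b)\le0\quad\text{for all } l\in\mathcal K,\ l<k, \tag{2}$$

$$\sum_{k<i\le l}(X_i+b)>0\quad\text{for all } l\in\mathcal K,\ l>k. \tag{3}$$

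Condition (2) involves only unselected units. Condition (3) involves only selected units, and it is the reason the rule is not self-contained.

### 3.2 Conditional randomization test

Let $A_k^*$ be the event that (3) holds for the $X_i^*$. The selective p-value is

$$P=\mathbb P^*\big(T^*_{\hat k}\ge T_{\hat k}\mid A^*_{\hat k}\big), \tag{4}$$

with $P=1$ if $\hat k=n$. The conditioning event contains the observed assignment, so it has positive probability.

> **Algorithm 1.** *Input:* the data, $\mathcal K$, $b$, and a number $R$ of replicates.
>
> *Stage 1.* Compute $\hat k$. If $\hat k=n$, report no subgroup.
>
> *Stage 2.* For $t=1,\dots,R$, draw $Z^*_{\hat k+1},Z^*_{\hat k+2},\dots$ in order, skipping units with $Y_i=0$. Start over as soon as an inequality defining $A_{\hat k}^*$ fails. When all of them hold, record the total $T^{*(t)}$.
>
> *Output:* $\hat k$ and $\hat P=\big(1+\#\{t:T^{*(t)}\ge T_{\hat k}\}\big)/(1+R)$.

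Restarting at the first violation is a known device for sampling positive lattice paths (Barcucci et al., 1994).

## 4 Theoretical Properties

### 4.1 Validity

**Proposition 1.** *If $H_k$ holds and $\mathbb P(\hat k=k\mid W)>0$, then $\mathbb P(P\le\alpha\mid W,\hat k=k)\le\alpha$ for all $\alpha\in[0,1]$. The same holds for $\hat P$.*

### 4.2 The cost of selection

The reference distribution in (4) is that of a walk which has survived a series of checks. A check can fail only when the walk is at or below zero. This property alone limits the effect of the conditioning.

**Theorem 1 (Conditional Azuma–Hoeffding inequality).** *Let $(M_j)_{j=0}^m$ be a martingale with $M_0=0$ and $|M_j-M_{j-1}|\le a_j$, where the $a_j$ are constants and $\bar\sigma^2=\sum_ja_j^2>0$. Let $\nu$ be a stopping time such that $M_\nu\le0$ whenever $\nu\le m$. If $A=\{\nu>m\}$ has positive probability, then for all $\lambda,z\ge0$:*

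1. $\mathbb E[M_m^+\mid A]\le\sqrt3\,\bar\sigma$;
2. $\mathbb E[e^{\lambda M_m}\mid A]\le\exp(\sqrt3\,\lambda\bar\sigma+\lambda^2\bar\sigma^2/2)$;
3. $\mathbb P(M_m\ge z\bar\sigma\mid A)\le6.17\,e^{-z^2/2}$.

None of these bounds involves $\mathbb P(A)$. Dividing the usual Azuma–Hoeffding bound by $\mathbb P(A)$ would lose a factor of order $\sqrt m$ in Section 1.1, and a factor $2^m$ in the next example.

**Example 1 (Sharpness).** Take independent fair signs with step sizes $1,1,2,4,\dots,2^{m-2}$, and condition on strict positivity. Each step after the first equals the sum of the earlier ones, so every sign must be positive. Then $M_m=2^{m-1}$ and $\bar\sigma^2=(4^{m-1}+2)/3$, so $M_m/\bar\sigma\to\sqrt3$. Hence $\sqrt3$ is optimal in parts 1 and 2, and the constant in part 3 cannot be below $e^{3/2}\approx4.48$. By (1), the factor $e^{-z^2/2}$ cannot be replaced by anything of smaller order.

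**Theorem 2.** *Fix any data, $\mathcal K$ and $b\ge0$. Write $T,\sigma,\bar\sigma,P^{\rm u}$ for the values at $\hat k$, suppose $\sigma>0$, and let $a\ge\max_{i>\hat k}a_i$. Then*

$$P^{\rm u}\le P\le6.17\exp\{-(T^+)^2/(2\bar\sigma^2)\}, \tag{5}$$

$$P\le\exp\{-(T^+)^2/(2\sigma^2)\}+C(a/\sigma)^{1/4}. \tag{6}$$

*If moreover $\kappa=b\sigma/a^2\ge2$, then*

$$P\le P^{\rm u}+C\Big(\frac a\sigma+\frac{\sqrt{\log\kappa}}{\kappa}\Big). \tag{7}$$

By Proposition 1, the upper bound in (5) is itself a conditionally valid p-value. Bound (6) gives the asymptotic critical value $\sqrt{2\log(1/\alpha)}$ for any allocation ratio. Bound (7) shows that a small tolerance makes even the unadjusted test asymptotically valid given the selection.

**Proposition 2 (Computation).** *The expected number of assignments drawn per replicate of Algorithm 1 is at most*

$$C\sum_{i>\hat k:\ Y_i\ne0}\frac{\sigma_{\hat k}}{(v_{\hat k+1}+\dots+v_i)^{1/2}}.$$

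*If the nonzero $|Y_i|$ in the subgroup are within a factor $\Lambda$ of one another, this is at most $C\Lambda(n-\hat k)$.*

For bounded $\Lambda$, the cost has the same order as that of an ordinary randomization test.

### 4.3 Power analysis

Assume from now on that $|Y_i(0)|,|Y_i(1)|\le B$, and take $a=B/\underline e$. The first guarantee needs neither a sampling model nor monotone effects.

**Proposition 3.** *Let $\alpha,\beta\in(0,1)$. If some $k\in\mathcal K$ satisfies*

$$\sum_{i>k}\{Y_i(1)-Y_i(0)\}\ge bn+a\sqrt{2n}\Big(\sqrt{\log(6.17/\alpha)}+\sqrt{\log(1/\beta)}\Big),$$

*then $\mathbb P(P\le\alpha\mid W)\ge1-\beta$.*

Next suppose that the units are i.i.d. before sorting, the biomarker is continuous, $e_i=e(S_i)$, and every cutoff is a candidate. Let $\tau(s)=\mathbb E[Y_i(1)-Y_i(0)\mid S_i=s]$ and $\hat s=S_{\hat k}$, with $S_0=-\infty$. Fix $\gamma\ge0$ and $L,u_0,\underline f>0$. Suppose the biomarker density is at least $\underline f$ on $[s^*-2u_0,s^*+2u_0]$, and consider the conditions

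$$\tau(s)\le-L\min(s^*-s,u_0)^\gamma\quad\text{for } s<s^*, \tag{8}$$

$$\tau(s)\ge L\min(s-s^*,u_0)^\gamma\quad\text{for } s>s^*. \tag{9}$$

**Proposition 4.**

*(a) Under (8) and (9), if $0<u\le u_0$ and $b\le Lu^\gamma/2$, then*

$$\mathbb P(|\hat s-s^*|>2u)\le2\exp\{-\underline fL^2nu^{2\gamma+1}/(16a^2)\}.$$

*(b) Let the outcome distributions vary with $n$, while the constants, $s^*$ and the biomarker law stay fixed. Suppose (8) holds, $\tau\ge0$ above $s^*$, the biomarker density is bounded near $s^*$, and $\mathbb E[Y_i^2\mid S_i]$ is uniformly bounded away from zero. Take $b=n^{-1/2}\log n$ and let $k^*=\#\{i:S_i\le s^*\}$. Then*

$$P\le P^{\rm u}_{k^*}+o_{\mathbb P}(1).$$

Here $P^{\rm u}_{k^*}$ is the p-value of an oracle who knows $s^*$. Part (b) allows benefits of order $n^{-1/2}$, for which the oracle's power is nontrivial.

Part (a) gives the rate $n^{-1/(2\gamma+1)}$ for either $b=0$ or $b=n^{-1/2}\log n$, without knowledge of $\gamma$. The assumptions of Gao (2025, Proposition 4.2) imply (8) and (9) with $\gamma=1$. The rate $n^{-1/3}\sqrt{\log n}$ proved there thus improves to $n^{-1/3}$.

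Two of these guarantees are out of reach for every self-contained cutoff.

**Proposition 5.** *Fix distinct biomarkers, let $e_i=1/2$, and let every cutoff be a candidate. Let $\tilde k$ be any self-contained cutoff computed from the observed data.*

*(a) Under $\mathbb P_k$, let $Y_i(1)=-Y_i(0)\in\{\pm1\}$ be independent across units, with mean $-1/2$ for $i\le k$ and $1/2$ for $i>k$. Then*

$$\min_k\mathbb P_k\big(|\tilde k-k|\le\tfrac12\log_3n\big)\to0.$$

*In contrast, $\mathbb P_k(|\hat k-k|\ge d)\le2e^{-d/32}$ for all $k$, all integers $d\ge1$ and all $b\le1/2$.*

*(b) Let $4$ divide $n$ and let $\alpha<1/2$. There is a population with $B=1$ in which some cutoff has total effect $n/2$, yet $\mathbb P(P^{\rm u}_{\tilde k}\le\alpha\mid W)\le1/2$.*

Part (a) is a version of the classical delay in sequential change detection (Lorden, 1971). In part (b), Proposition 3 shows that our test has power tending to one whenever $b\to0$.

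## 5 Discussion

Choosing the cutoff from the full data is compatible with exact conditional inference, at a cost that does not grow with the number of cutoffs. This does not make the method more powerful in every trial. With $b=0$, a self-contained rule that happens to find the same subgroup has a smaller critical value. Our objective also has no reason to exclude units whose effect is exactly zero. A negative tolerance would exclude them, but Theorem 1 would no longer apply.

We leave three questions open. First, the best constant in part 3 of Theorem 1 lies between $e^{3/2}$ and $6.17$. Second, the test extends to complete randomization by drawing $Z^*$ conditionally on the unselected assignments, but our bounds use independent assignments. Third, our bounds concern the statistic used for selection, and analogues for statistics such as the Cox coefficient would be useful.

## A Method extensions

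Split the units into $d$ prespecified groups, each with its own ordering, and choose a cutoff in each as in Section 3.1. This covers stratum-specific cutoffs. It also covers the arc-shaped effects of Gao (2025, Appendix A.1) when one point of the benefiting range is specified in advance: split there, and order both halves toward that point.

Let $T$ and $\bar\sigma^2>0$ be the sums over all selected units, and let $P$ condition on all $d$ cutoffs. The proof of Proposition 1 applies unchanged.

**Corollary 1.** $P\le\exp\{-\tfrac12[(T/\bar\sigma-\sqrt{3d})^+]^2\}$, *and $\sqrt{3d}$ cannot be reduced.*

*Proof.* The groups remain independent under the reference distribution. Multiply the bounds in part 2 of Theorem 1. By Cauchy–Schwarz, the group values of $\bar\sigma$ sum to at most $\sqrt d\,\bar\sigma$, and Chernoff's bound gives the claim. Sharpness follows from $d$ copies of Example 1. ∎

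## B Proofs

We use three standard facts.

* **Harris's inequality.** Bounded nondecreasing functions of independent real random variables are nonnegatively correlated.
* **Berry–Esseen.** A sum of independent centered variables, each bounded by $a$, with total variance $\omega^2$, is within $Ca/\omega$ of $N(0,\omega^2)$ in Kolmogorov distance.
* **Line crossing.** If the $\xi_j$ are independent, each lies in an interval of length $2a$, and $\mathbb E\xi_j\ge g>0$, then
$$\mathbb P(\xi_1+\dots+\xi_j\le0\text{ for some } j\ge d)\le e^{-dg^2/(2a^2)}. \tag{10}$$
Indeed, $\exp\{-ga^{-2}\sum_{l\le j}\xi_l+jg^2/(2a^2)\}$ is a supermartingale by Hoeffding's lemma, and Ville's inequality applies (see Howard et al., 2020).

### Proof of Proposition 1

Fix $W$ satisfying $H_k$. The outcomes of the units $i>k$ do not depend on $Z$. Event (2) depends only on $(Z_i)_{i\le k}$, and event (3) only on $(Z_i)_{i>k}$. Given $\hat k=k$, the statistic $T_k$ therefore has the law of $T_k^*$ given $A_k^*$. So $P$ is the upper tail function of this law evaluated at a draw from it, which gives the first claim. The second follows because $T_k,T^{*(1)},\dots,T^{*(R)}$ are conditionally i.i.d. ∎

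### Proof of Theorem 1

Rescale so that $\bar\sigma=1$. We construct a supermartingale that vanishes whenever $M_j\le0$.

For $r\ge0$ let $Q_rg(x)=\mathbb Eg(x+\sqrt rG)$, and for $r>0$ let $\phi_r$ be the $N(0,r)$ density. If $g$ is odd, has polynomial growth and is nonnegative on $[0,\infty)$, then so is $Q_rg$. This is because

$$Q_rg(x)=\int_0^\infty g(y)\{\phi_r(x-y)-\phi_r(x+y)\}\,dy. \tag{11}$$

Fix $t\ge0$ and define

$$f(x)=[(x-t)^+]^3-[(-x-t)^+]^3,\qquad c=\mathbb Ef'(G),\qquad h_r(x)=Q_rf(x)-cx.$$

Each $h_r$ is odd. Applying (11) to $f''$ shows that $h_r$ is convex on $[0,\infty)$.

*Step 1: comparison with a Gaussian step.* We claim that for $r,a,x\ge0$,

$$\tfrac12\{h_r(x+a)+h_r(x-a)\}\le h_{r+a^2}(x). \tag{12}$$

The right side minus the left is an odd function of $x$, obtained by applying $Q_r$ to the same difference at $r=0$. By (11), it suffices to treat $r=0$. The difference is then $\Delta(x-t)-\Delta(-x-t)$, where

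$$\Delta(u)=\mathbb E[(u+aG)^+]^3-\mathbb E[(u+a\varepsilon)^+]^3$$

and $\varepsilon$ is a fair sign.

The variables $G$ and $\varepsilon$ are symmetric with equal variances, and $(y^+)^3-[(-y)^+]^3=y^3$. Hence $\Delta$ is even. For $u\ge0$,

$$\Delta'(-u)=\tfrac32\Big(\mathbb E[(a|G|-u)^+]^2-[(a-u)^+]^2\Big)\ge0,$$

since $a=\|aG\|_2\le u+\|(a|G|-u)^+\|_2$. So $\Delta(u)$ is nonincreasing in $|u|$. As $|x-t|\le x+t$, (12) follows.

*Step 2: the sign near zero.* Suppose $r+a^2\le1$. Both sides of (12) vanish at $x=0$. Comparing their derivatives there gives

$$h_r'(a)\le h'_{r+a^2}(0)=\mathbb Ef'\big(\sqrt{r+a^2}\,G\big)-\mathbb Ef'(G)\le0,$$

because $f'(x)=3[(|x|-t)^+]^2$ is nondecreasing in $|x|$. Convexity and $h_r(0)=0$ now give

$$h_r\le0\quad\text{on }[0,a]. \tag{13}$$

*Step 3: one martingale step.* Suppose $r+a^2\le1$, $\mathbb E\xi=0$ and $|\xi|\le a$. We claim that for every real $x$,

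$$\mathbb Eh_r\big((x+\xi)^+\big)\le h_{r+a^2}(x^+). \tag{14}$$

For $x\le0$ this follows from (13). For $x\ge a$ it follows from convexity on $[x-a,x+a]$ and (12).

Let $0<x<a$ and put $\theta=h_r(x+a)/(x+a)$. By convexity, $h_r(y)\le\theta y$ on $[0,x+a]$. Also $x\le\mathbb E(x+\xi)^+\le(x+a)/2$. Using the upper bound if $\theta\ge0$ and the lower bound if $\theta<0$, we get

$$\mathbb Eh_r\big((x+\xi)^+\big)\le\tfrac12\{\theta(x+a)+(-\theta)^+(a-x)\}.$$

The first term in braces is $h_r(x+a)$. The value $h_r(a-x)$ is at most $\theta(a-x)$, and at most zero by (13). So the second term is at most $-h_r(a-x)=h_r(x-a)$. Now (12) gives (14).

*Step 4: optional stopping.* Let $r_j=\sum_{l>j}a_l^2$. By (14), $h_{r_j}(M_j^+)$ is a supermartingale. It starts at zero and equals zero at time $\nu$ if $\nu\le m$. Stopping at $\nu\wedge m$ gives $\mathbb E[h_0(M_m^+);A]\le0$. If $V$ has the law of $M_m^+$ given $A$, this reads

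$$\mathbb Ef(V)\le\mathbb Ef'(G)\cdot\mathbb EV. \tag{15}$$

*Part 1.* Taking $t=0$ gives $(\mathbb EV)^3\le\mathbb EV^3\le3\,\mathbb EV$.

*Part 2.* Assume $\mathbb EV>0$, since otherwise the claim is trivial. Inequality (15) is linear in $f$ and holds for $f(x)=x$ and $f(x)=x^3$. For odd $p\ge5$ and $x\ge0$, the power $x^p$ is a positive multiple of $\int_0^\infty[(x-t)^+]^3t^{p-4}dt$. So (15) holds for all odd powers. By monotone convergence it holds for $\sinh\lambda x$ and $x\cosh\lambda x$, giving

$$\mathbb E\sinh\lambda V\le\sqrt3\,\lambda e^{\lambda^2/2},\qquad \mathbb E[V\cosh\lambda V]\le(1+\lambda^2)e^{\lambda^2/2}\,\mathbb EV.$$

Since $V$ and $\cosh\lambda V$ are nonnegatively correlated, $\mathbb E\cosh\lambda V\le(1+\lambda^2)e^{\lambda^2/2}$. Add the bounds for $\sinh$ and $\cosh$, and use $1+\sqrt3\lambda+\lambda^2\le e^{\sqrt3\lambda}$.

*Part 3.* For $z\le\sqrt3$ the bound exceeds one. Otherwise take $t=z-3/z$, so that $f(z)=27/z^3$. Since $\phi(y)\le\phi(z)e^{-z(y-z)}$,

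$$\mathbb Ef'(G)=6\int_t^\infty(y-t)^2\phi(y)\,dy\le\frac{12e^3\phi(z)}{z^3}.$$

Markov's inequality, (15) and part 1 yield

$$\mathbb P(V\ge z)\le\frac{4\sqrt3\,e^3}{9\sqrt{2\pi}}\,e^{-z^2/2}\le6.17\,e^{-z^2/2}.\qquad∎$$

### Proof of Theorem 2 and Proposition 2

Fix the data. All probabilities refer to $Z^*$. Relabel the selected units as $1,\dots,m$, and define

$$M_j=\sum_{l\le j}X_l^*,\qquad\omega_j^2=\sum_{l\le j}v_l,\qquad\nu=\inf\{j\ge1:\hat k+j\in\mathcal K,\ M_j+bj\le0\}.$$

Then $A^*_{\hat k}$ is the event $A=\{\nu>m\}$, and $M_\nu\le0$ on $\{\nu\le m\}$ because $b\ge0$. Each event $\{\nu\ge j\}$ is nondecreasing in the increments.

**Bound (5).** The lower bound is Harris's inequality. The upper bound is trivial for $T\le0$ and is part 3 of Theorem 1 otherwise.

**A survival estimate.** Let $K=\max(3,1/\underline e)$. Since $\mathbb E(X_l^*)^4\le a_l^2v_l\le Kv_l^2$, we have $\mathbb EM_j^4\le K\omega_j^4$. Hölder's inequality gives $\mathbb EM_j^+=\tfrac12\mathbb E|M_j|\ge\omega_j/(2\sqrt K)$.

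We now combine Harris's inequality with optional stopping, a familiar step in first-passage problems, and then apply Theorem 1:

$$\mathbb P(\nu\ge j)\,\mathbb EM_j^+\le\mathbb E[M_j^+;\nu\ge j]=\mathbb EM^+_{j\wedge\nu}\le\mathbb EM^+_{m\wedge\nu}=\mathbb E[M_m^+;A]\le\sqrt{3K}\,\sigma\,\mathbb P(A).$$

Thus, whenever $\omega_j>0$,

$$\mathbb P(\nu\ge j)\le C(\sigma/\omega_j)\,\mathbb P(A). \tag{16}$$

**Proposition 2.** One attempt draws $\sum_{j:v_j>0}\mathbf 1\{\nu\ge j\}$ assignments, and the mean number of attempts is $1/\mathbb P(A)$. Wald's identity and (16) give the first claim. For the second, let $m'$ be the number of nonzero outcomes. The $l$th of them has $\sigma/\omega_j\le C\Lambda\sqrt{m'/l}$, and $\sum_{l\le m'}\sqrt{m'/l}\le2m'$.

**Bound (6).** Rescale so that $\sigma=1$, and put $z=T^+$ and $\eta=a^{1/4}$. We may assume $a\le1$, so that $a\le\eta$. We may also assume $z\ge3\eta$, because $e^{-z^2/2}$ is 1-Lipschitz. Set $w=z-\eta$ and $p=e^{-(z-3\eta)^2/2}$.

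For $u\ge0$ let $\chi_u(x)=\mathbf 1\{x>u\}-\mathbf 1\{x<-u\}$. For $y\ge0$ and $r>0$,

$$Q_r\chi_u(y)=\mathbb P(|\sqrt rG-u|<y)=2\int_0^y\phi_r(x)\,e^{-u^2/(2r)}\cosh(xu/r)\,dx.$$

If $y\le a$ and $r\le1$, replacing $u$ by $u+w$ multiplies the integrand by at most $e^{-w(w-2a)/(2r)}\le p$. Hence $Q_r\chi_{u+w}\le p\,Q_r\chi_u$ on $[0,a]$.

Let $U/\eta$ have a fixed smooth density supported in $[0,1]$, and define

$$g=\mathbb E[\chi_{U+w}-p\chi_U],\qquad g_r=Q_rg.$$

These functions are odd and satisfy:

* $g(x)\ge\mathbf 1\{x\ge z\}-p$ for $x\ge0$;
* $\|g_r'''\|_\infty\le C\eta^{-3}$;
* $g_r\le0$ on $[0,a]$ for $0\le r\le1$, where the case $r=0$ follows by continuity.

Consequently, for $r+v_j\le1$ and every real $x$,

$$\mathbb Eg_r\big((x+X_j^*)^+\big)\le g_{r+v_j}(x^+)+C\eta^{-3}av_j. \tag{17}$$

For $x\le0$, the left side is nonpositive. For $x>0$, we have $g_r((x+X_j^*)^+)\le g_r(x+X_j^*)$, because $g_r\ge0$ on $[-a,0]$. Taylor expansion then replaces $X_j^*$ by $\sqrt{v_j}\,G$ with the stated error, since their first two moments agree and their third absolute moments are at most $2av_j$.

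Apply (17) to the process $g_{1-\omega_j^2}(M_j^+)$, stop at $\nu\wedge m$, and use (16):

$$\mathbb E[g(M_m^+);A]\le C\eta\sum_jv_j\,\mathbb P(\nu\ge j)\le C\eta\,\mathbb P(A)\sum_{j:v_j>0}\frac{v_j}{\omega_j}.$$

The last sum is at most $2$, because $v_j/\omega_j\le2(\omega_j-\omega_{j-1})$. Therefore $P\le p+C\eta\le e^{-z^2/2}+C\eta$.

**Bound (7).** Let $l=\lceil2a^2b^{-2}\log\kappa\rceil$ and

$$\delta=a\sqrt l/\sigma\le a/\sigma+\sqrt{2\log\kappa}/\kappa.$$

We may assume $\delta\le1/2$. Then $l\le m/4$ and $\omega_l^2\le\sigma^2/4$.

Put $A'=\{\nu>l\}$ and $E=\{M_j+bj>0\text{ for all } l<j\le m\}$, so that $A'\cap E\subseteq A\subseteq A'$. By Harris's inequality and (10),

$$\mathbb P(A^c\mid A')\le\mathbb P(E^c\mid A')\le\mathbb P(E^c)\le1/\kappa.$$

Hence $P\le\mathbb P(M_m\ge T\mid A')+1/\kappa$.

Let $\Psi(x)=\mathbb P(M_m-M_l\ge x)$. By monotonicity and Berry–Esseen, for all real $u$,

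$$-C(|u|+a)/\sigma\le\Psi(T-u)-\Psi(T)\le C(u^++a)/\sigma.$$

Theorem 1 with horizon $l$ gives $\mathbb E[M_l^+\mid A']\le\sqrt3\,a\sqrt l$. Also $\mathbb E|M_l|\le a\sqrt l$. Since $M_m-M_l$ is independent of the first $l$ steps,

$$\mathbb P(M_m\ge T\mid A')=\mathbb E[\Psi(T-M_l)\mid A']\le\Psi(T)+C\delta,$$

$$P^{\rm u}=\mathbb E\Psi(T-M_l)\ge\Psi(T)-C\delta.$$

Together these prove (7). ∎

### Proof of Proposition 3

Given $W$, the $X_i$ are independent, lie in $[-a,a]$ and have means $Y_i(1)-Y_i(0)$. By Hoeffding's inequality, with probability at least $1-\beta$,

$$T_k\ge bn+a\sqrt{2n\log(6.17/\alpha)}.$$

The definition of $\hat k$ gives $T_{\hat k}\ge T_k-bn$. On this event $T_{\hat k}>0$, so $0<\bar\sigma_{\hat k}\le a\sqrt n$, and (5) yields $P\le\alpha$. ∎

### Proof of Proposition 4

(a) Condition on the biomarkers. The $X_i$ are independent, lie in $[-a,a]$ and have means $\tau(S_i)$. Put $g=Lu^\gamma/2$ and $\theta=g^2/(2a^2)$. Since $|\tau|\le a$, we have $\theta\le1$.

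Let $k_-=\#\{i:S_i\le s^*-u\}$, and let $d$ count the biomarkers in $[s^*-2u,s^*-u]$. If $\hat s<s^*-2u$, then $\hat k\le k_--d$, and optimality of $\hat k$ gives $\sum_{\hat k<i\le k_-}(X_i+b)\ge0$. By (8), each $-(X_i+b)$ with $i\le k_-$ has mean at least $g$. Applying (10) downward from $k_-$ bounds the probability of this event by $e^{-\theta d}$.

The count $d$ is binomial with success probability at least $\underline fu$. Hence

$$\mathbb P(\hat s<s^*-2u)\le\mathbb Ee^{-\theta d}\le\exp\{-n\underline fu(1-e^{-\theta})\}\le\exp(-n\underline fu\theta/2).$$

For the other tail, let $k_+=\#\{i:S_i\le s^*+u\}$, and let $d$ count the biomarkers in $(s^*+u,s^*+2u]$. If $\hat s>s^*+2u$, then $\hat k\ge k_++d$ and $\sum_{k_+<i\le\hat k}(X_i+b)\le0$. Conditions (9) and (10) give the same bound.

(b) The lower-tail bound in (a) uses only (8). Take $u$ to be a large multiple of $n^{-1/(2\gamma+1)}$, which satisfies $b\le Lu^\gamma/2$ for large $n$. As the density is bounded near $s^*$,

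$$(k^*-\hat k)^+=O_{\mathbb P}\big(n^{1-1/(2\gamma+1)}\big).$$

For $i>k^*$, the variable $X_i+b$ has conditional mean at least $b$. So (10) gives $(\hat k-k^*)^+=O_{\mathbb P}(b^{-2})=o_{\mathbb P}(n)$.

By the second-moment assumption and Hoeffding's inequality, $\sigma_{k^*}^2/n$ is bounded away from zero with probability tending to one. Since $|\sigma_{\hat k}^2-\sigma_{k^*}^2|\le a^2|\hat k-k^*|$, we have $\sigma_{\hat k}/\sigma_{k^*}\to1$ and $\kappa\to\infty$ in probability. Optimality of $\hat k$ gives

$$T_{\hat k}\ge T_{k^*}-b(k^*-\hat k)^+=T_{k^*}-o_{\mathbb P}(\sqrt n).$$

Now use (7), Berry–Esseen, the Lipschitz continuity of $\Phi$, and the fact that $\sup_x|\Phi(rx)-\Phi(x)|\to0$ as $r\to1$:

$$P\le1-\Phi(T_{\hat k}/\sigma_{\hat k})+o_{\mathbb P}(1)\le1-\Phi(T_{k^*}/\sigma_{k^*})+o_{\mathbb P}(1)=P^{\rm u}_{k^*}+o_{\mathbb P}(1).\qquad∎$$

### Proof of Proposition 5

We first show that $\{\tilde k=l\}$ depends only on $(Z_i,Y_i)_{i\le l}$. Start from data with $\tilde k=l$, flip the assignment of one unit $i>l$, and give it any outcome. A single $W$ generates both data sets, so self-containment keeps $\tilde k=l$. Any change to that unit's data takes at most two such flips.

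(a) The likelihood ratio of $\mathbb P_k$ to $\mathbb P_n$ for unit $i$ is $1$ if $i\le k$ and at most $3$ otherwise. Hence $\mathbb P_k(\tilde k=l)\le3^{(l-k)^+}\mathbb P_n(\tilde k=l)$, and

$$\sum_{k=0}^n\mathbb P_k(|\tilde k-k|\le d)\le(2d+1)3^d.$$

Take $d=\lfloor\tfrac12\log_3n\rfloor$ and divide by $n+1$. For $\hat k$, note that $X_i=2Y_i(1)$, and apply (10) on each side of $k$ with $a=2$ and $g=1/2$.

(b) Let $n=4r$ and $Y_i(1)=-Y_i(0)=y_i$, so that $X_i=2y_i$. Consider two populations in which $y$ is constant on four consecutive blocks of length $r$, with block values

$$(1,0,0,0)\qquad\text{and}\qquad(1,-1,-1,1).$$

Each has a cutoff with total effect $n/2$. Because $T_k^*$ is symmetric, rejection at level $\alpha<1/2$ requires $T_{\tilde k}>0$. This forces $\tilde k<r$ in the first population and $\tilde k\ge r$ in the second. The populations agree on the first block, so $\{\tilde k<r\}$ has the same probability in both. The two rejection probabilities therefore sum to at most one. ∎
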